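# A short proof of the dynamic regret bound for Average Receding Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Average Receding Horizon Control (ARHC), the PV-ESS scheduling algorithm of Yang, Ying and Min [6]. Consider $n$ batteries of capacity $C$, a horizon $T$, exact $W$-step predictions, prices in $[0,\xi_{\max}]$ and penalties $\pi,\sigma\ge0$. We prove, without auxiliary lemmas, that the dynamic regret of ARHC is at most $(\xi_{\max}+\sigma+2\pi)C\,nT/W$ for arbitrary demand. We deduce the supremum inequality that is the main theorem of [6], both as printed and on bounded classes whose demand bound is large enough relative to $C$. The published proof has two gaps, and we show that the inequality can fail on smaller classes. For $\pi\le\xi_{\max}$, a positive demand bound and arbitrary tie-breaking, we also determine exactly when the explicit constant of [6] is valid.

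## 1. Introduction

A household with photovoltaic (PV) panels and an energy storage system (ESS) must decide at each time how much energy to hold, while it sees prices and demand only $W$ steps ahead. Receding Horizon Control (RHC) computes an optimal plan for these $W$ steps and executes its first entry. Yang, Ying and Min [6] proposed ARHC, which executes the average of the $W$ plans that cover the current time.

Their main result is that ARHC has dynamic regret $O(nT/W)$. In the notation of Sections 2 and 3, it is stated in [6, Theorem 3.3] as

$$
C_{\rm ARHC}-C_{\rm offline}\le\frac1W\sup_{f_1,\dots,f_T}\sum_{t=1}^Tf_t\big(s^*_{t-1}-s^{(t)}_{t-1}\big). \tag{1}
$$

For prices bounded by $\xi_{\max}$ and net demand bounded by $d_{\max}$, it is made explicit in [6, Corollary 1] as

$$
C_{\rm ARHC}-C_{\rm offline}\le\big((\xi_{\max}+\sigma)d_{\max}+(\xi_{\max}+\pi)C\big)\frac{nT}W. \tag{2}
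$$

The published proof uses a lemma on double sums, a comparison lemma and Jensen's inequality. Two of its steps are invalid. The comparison lemma assumes that $f_t$ is subadditive, which can fail when there is surplus PV energy. More seriously, [6, Equation (10)] identifies the increment of the ARHC output with the average increment of the current plans. These differ, because the set of plans being averaged changes at every step.

### 1.1. Contribution of this paper

Throughout, prices and penalties are nonnegative and predictions are exact.

Firstly, we give a short proof of the $O(nT/W)$ bound for bounded prices (Theorem 3.1). We join every $W$-th plan end to end, so that ARHC becomes the average of $W$ fixed schedules, and we pay for each joint. This needs no double-sum lemma, no subadditivity and no bound on the demand.

Secondly, we deduce (1) for all $n$, $T$ and $W$ (Corollary 1). As printed, its supremum is unrestricted and is therefore infinite. We prove the stronger statement with the supremum taken over bounded data, provided $\xi_{\max}>0$ and $(\xi_{\max}+\sigma)d_{\max}\ge(\xi_{\max}+\sigma+2\pi)C$.

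Thirdly, we show that some restrictions are unavoidable. Inequality (1) is false without the supremum, and can be false with a supremum over a smaller bounded class (Example 1). When $\pi\le\xi_{\max}$ and $d_{\max}>0$, inequality (2) holds for all instances and all choices of minimizers if and only if $(\sigma-\pi)C\le(\xi_{\max}+\sigma)d_{\max}$ (Proposition 1 and Example 2). The first two results do not depend on this part.

### 1.2. Related work

The closest argument is the analysis of Averaging Fixed Horizon Control (AFHC) by Lin, Liu, Wierman and Andrew [4]. Comparing $W$ staggered schedules with the offline optimum block by block, and then averaging by convexity, is their method. The comparison step also appears in [6, Lemma 3.5]. AFHC was later studied under ramp constraints in [1] and under noisy predictions in [2]. Committed Horizon Control [3] and Synchronized Fixed Horizon Control [5] build on the same scheme.

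In AFHC, each block is planned from the state where the previous block ends. In ARHC it is planned from the RHC state instead. Our observation is that the method of [4] still applies, at the cost of one more term at each joint. We know of no analysis of ARHC other than [6].

## 2. Problem formulation

We use the single-variable model of [6, Problem (2)]. Fix a capacity $C>0$, penalties $\pi,\sigma\ge0$ and an initial content $s_0\in[0,C]^n$. A *schedule* is a sequence $\mathbf s=(s_1,\dots,s_T)$ in $[0,C]^n$. Given prices $\xi_t\in[0,\infty)^n$ and net demands $d_t\in\mathbb R^n$, its cost is the convex function

$$
J(\mathbf s)=\sum_{t=1}^Tf_t(s_t-s_{t-1}),\qquad f_t(r)=(\xi_t+\sigma)\cdot(d_t+r)^++\pi\cdot|r|-\sigma\cdot r .
$$

Here $r^\pm=\max(\pm r,0)$ and $|r|$ are taken coordinatewise, and $\pi,\sigma$ are read as constant vectors. Let $\mathbf s^*$ minimize $J$, with $s_0^*=s_0$, and put $C_{\rm offline}=J(\mathbf s^*)$. We write $\mathcal F(\xi_{\max},d_{\max})$ for the class of cost sequences with $0\le\xi_t\le\xi_{\max}$ and $|d_t|\le d_{\max}$ in every coordinate.

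In each coordinate, the slopes of $f_t$ lie between $-(\pi+\sigma)$ and $\xi_t+\pi$. Hence, for all $r$ and $u$,

$$
f_t(r+u)\le f_t(r)+h_t(u),\qquad h_t(u):=(\xi_t+\pi)\cdot u^++(\pi+\sigma)\cdot u^-. \tag{3}
$$

The function $h_t$ is $f_t$ with the demand set to zero. It cannot be replaced by $f_t$ in (3): the admissible cost $f_t(r)=(r-1)^+$ has $f_t(2)>2f_t(1)$.

## 3. Receding Horizon methods

In this section we recall the two algorithms and then prove the regret bounds.

### 3.1. Receding Horizon Control

For $t=2-W,\dots,T$, let $I_t=\{t,\dots,t+W-1\}\cap\{1,\dots,T\}$ be the prediction window. Write

$$
g_t(\mathbf s;x)=\sum_{\tau\in I_t}f_\tau(s_\tau-s_{\tau-1}),
$$

where the state just before $I_t$ is taken to be $x$. The *plan* $\mathbf s^{(t)}=(s^{(t)}_\tau)_{\tau\in I_t}$ minimizes $g_t(\,\cdot\,;x)$ over sequences in $[0,C]^n$. Its initial state is $x=s_0$ for $t\le1$ and $x=s^{(t-1)}_{t-1}$ for $t\ge2$. For $t\ge1$, this initial state is also denoted by $s^{(t)}_{t-1}$.

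RHC outputs $s^{(t)}_t$ at time $t$. Ties among minimizers, here and for $\mathbf s^*$, may be broken by any rule.

### 3.2. Average Receding Horizon Control

ARHC computes the same plans and outputs

$$
\bar s_\tau=\frac1W\sum_{t=\tau-W+1}^{\tau}s^{(t)}_\tau,\qquad \tau=1,\dots,T.
$$

Its cost is $C_{\rm ARHC}=J(\bar{\mathbf s})$. The following is our main result.

**Theorem 3.1.** *For all $n,T,W\ge1$, all prices in $[0,\xi_{\max}]$ and all demands,*

$$
\begin{aligned}
C_{\rm ARHC}-C_{\rm offline}
&\le\frac1W\sum_{t=2}^T\Big[h_t\big(s^*_{t-1}-s^{(t)}_{t-1}\big)+h_t\big(s^{(t)}_{t-1}-s^{(t-W)}_{t-1}\big)\Big]\\
&\le(\xi_{\max}+\sigma+2\pi)\,C\,\frac{nT}W .
\end{aligned}
\tag{4}
$$

*Proof.* For each residue $k$ modulo $W$, the windows $I_t$ with $t\equiv k$ partition $\{1,\dots,T\}$. Join their plans into a schedule $\mathbf v^k$. Then $\bar{\mathbf s}=\frac1W\sum_k\mathbf v^k$, so by convexity

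$$
C_{\rm ARHC}-C_{\rm offline}\le\frac1W\sum_{k=0}^{W-1}\big(J(\mathbf v^k)-J(\mathbf s^*)\big). \tag{5}
$$

We compare $\mathbf v^k$ with $\mathbf s^*$ on each window $I_t$ with $t\equiv k$. If $t\le1$, both start from $s_0$, and $\mathbf v^k$ costs no more because the plan is optimal. If $t\ge2$, the plan was computed from $x=s^{(t)}_{t-1}$, while $\mathbf v^k$ enters the window from $y=s^{(t-W)}_{t-1}$ and $\mathbf s^*$ enters from $z=s^*_{t-1}$. The entering state affects only the first stage cost. Using (3), the optimality of the plan, and (3) again,

$$
\begin{aligned}
g_t(\mathbf s^{(t)};y)&\le g_t(\mathbf s^{(t)};x)+h_t(x-y)\\
&\le g_t(\mathbf s^*;x)+h_t(x-y)\\
&\le g_t(\mathbf s^*;z)+h_t(z-x)+h_t(x-y).
\end{aligned}
\tag{6}
$$

Each $t$ belongs to exactly one residue class, so (5) and (6) give the first inequality.

For the second, in each coordinate $(z-x)^++(x-y)^+\le(C-x)+x=C$, and likewise $(z-x)^-+(x-y)^-\le C$. Hence $h_t(z-x)+h_t(x-y)\le(\xi_{\max}+\sigma+2\pi)Cn$. ∎

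To obtain (1), it now suffices to evaluate its right-hand side on one family of instances.

**Corollary 1.** *Suppose $\xi_{\max}>0$ and $(\xi_{\max}+\sigma)d_{\max}\ge(\xi_{\max}+\sigma+2\pi)C$. For all $n,T,W\ge1$, inequality (1) holds on $\mathcal F(\xi_{\max},d_{\max})$ with the supremum taken over that class. Consequently, (1) with the unrestricted supremum holds for every instance.*

*Proof.* By Theorem 3.1, it is enough to show that the supremum is at least $(\xi_{\max}+\sigma)d_{\max}nT$. In every coordinate take the demand $d_{\max}$ and prices $\xi_{\max}>p_1>\dots>p_T>0$, so close to $\xi_{\max}$ that they lie all below $\pi$ or all above $\pi$. Since $d_{\max}\ge C$, the stage cost of a coordinate is a constant plus $p_tr+\pi|r|$.

If the prices are below $\pi$, the unique optimum on any window is to stay still. If they are above $\pi$, it is to empty the battery at once and keep it empty. Indeed, on a window $\{a,\dots,b\}$ entered from $x$, the nonconstant part of the cost is at least

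$$
\sum_{\tau=a}^b(p_\tau-\pi)(s_\tau-s_{\tau-1})=-(p_a-\pi)x+\sum_{\tau=a}^{b-1}(p_\tau-p_{\tau+1})s_\tau+(p_b-\pi)s_b .
$$

Equality holds at $\mathbf s=0$, and each of $s_a,\dots,s_b$ has a positive coefficient.

In both cases $s^{(t)}_{t-1}=s^*_{t-1}$ for all $t\ge1$. The sum in (1) therefore equals $\sum_t(p_t+\sigma)d_{\max}n$, and we let the prices tend to $\xi_{\max}$. The last claim follows because every instance lies in a class that satisfies the hypothesis. ∎

This completes the proof of the main theorem. The constant in (4) already gives (2) whenever $(\sigma+\pi)C\le(\xi_{\max}+\sigma)d_{\max}$. A better competitor in (6) extends this range.

**Proposition 1.** *Under the assumptions of Theorem 3.1,*

$$
C_{\rm ARHC}-C_{\rm offline}\le KC\frac{nT}W,\qquad K=\max\{\xi_{\max}+\sigma,\ \xi_{\max}+\pi,\ \sigma+\pi\}.
$$

*In particular, (2) holds whenever $(\sigma-\min\{\pi,\xi_{\max}\})\,C\le(\xi_{\max}+\sigma)d_{\max}$.*

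*Proof.* The problem separates over coordinates, so let $n=1$. Take $t\ge2$ and $x,y,z$ as in (6). Build a competitor on $I_t$ that starts from $x$ and copies the increments of $\mathbf s^*$, with one change. It omits the first $z-x$ units of discharging if $x\le z$, and the first $x-z$ units of charging if $x>z$ (all such units, if there are fewer).

If $x\le z$, the competitor is nondecreasing and lies below $\mathbf s^*$ until they meet, after which they coincide. It is therefore feasible, and the case $x>z$ is symmetric.

The slopes of $f_\tau$ are at most $\alpha=(\xi_{\max}-\pi)^+$ on $r<0$ and at least $-\beta$ on $r>0$, where $\beta=(\sigma-\pi)^+$. So an omitted unit costs at most $\alpha$ or $\beta$, respectively. By the optimality of the plan, the term $h_t(z-x)$ in the final bound of (6) may be replaced by $\alpha(C-x)+\beta x$. The excess cost on the window is then at most

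$$
(\xi_{\max}+\pi+\beta)x+(\pi+\sigma+\alpha)(C-x)\le KC,
$$

and (5) gives the bound. The last claim follows from $K=\xi_{\max}+\pi+(\sigma-\min\{\pi,\xi_{\max}\})^+$. ∎

## 4. Examples

In this section we show that the conditions under which we proved (1) and (2) cannot simply be removed. Both examples have $n=1$.

**Example 1 (the supremum in (1)).** Let $T=W=4$, $C=3$, $s_0=0$, $\sigma=0$, $\pi=1/10$ and $\xi=d=(0,1,1,1)$. With $r_\tau=s_\tau-s_{\tau-1}$, the cost on $\{1,\dots,j\}$ equals

$$
\pi s_j+2\pi r_1^-+\sum_{\tau=2}^j\big[(1+r_\tau)^++2\pi r_\tau^-\big].
$$

Each bracket is minimized only at $r_\tau=-1$. So the first four plans are uniquely $(0)$, $(1,0)$, $(2,1,0)$ and $(3,2,1,0)=\mathbf s^*$, and the later plans are tails of $\mathbf s^*$. Thus

$$
\bar{\mathbf s}=\big(\tfrac32,\tfrac54,\tfrac34,0\big),\qquad C_{\rm ARHC}-C_{\rm offline}=\tfrac95-\tfrac35=\tfrac65 .
$$

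Without the supremum, the right-hand side of (1) is $\frac14\sum_tf_t(0)=\frac34$. This refutes the instance-wise inequality with which the proof in [6] ends. The faulty step is visible at time 2, where $\bar s_2-\bar s_1=-\frac14$ although every current plan has increment $-1$.

Now break all ties by taking the lexicographically smallest minimizer. Since $T=W$, in every instance $\mathbf s^{(1)}=\mathbf s^*$ and the later plans are its tails. With the supremum over $\mathcal F(1,1)$, the right-hand side of (1) is therefore $\frac14\sup\sum_tf_t(0)=1$. This is still less than $\frac65$.

**Example 2 (the constant in (2)).** Suppose $\pi\le\xi_{\max}$ and $d_{\max}>0$. Choose a positive integer $m$ with $\delta=C/m\le d_{\max}$. Let $s_0=C$, $W\ge m$ and $T=W+2m$, and use three phases:

$$
(\xi_\tau,d_\tau)=
\begin{cases}
(\pi,\delta)&1\le\tau\le m,\\
(\xi_{\max},0)&m<\tau\le m+W,\\
(\xi_{\max},\delta)&m+W<\tau\le T.
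\end{cases}
$$

Let the plans with $t\le0$ stay at $C$, and let those with $t\ge1$ be $s^{(t)}_\tau=(C-\tau\delta)^+$.

These plans are optimal. For $t\le m$, the window misses the third phase, and the plan minimizes every stage cost: $f_\tau$ is minimal on $[-\delta,0]$ in the first phase and at $0$ in the second. For $t>m$, the battery starts empty and $f_\tau(r)\ge f_\tau(0)+\xi_{\max}r$ on the window, so staying empty is optimal.

We obtain $\bar s_m=(1-m/W)C$ and $\bar s_\tau=0$ for $\tau\ge W$. Compare with the cost $\sum_\tau f_\tau(0)$ of never moving. ARHC gains nothing in the first and third phases, and it pays at least $(\pi+\sigma)\bar s_m$ more in the second. The schedule that stays full and then discharges $\delta$ per step in the third phase gains $(\xi_{\max}-\pi)C$. Hence

$$
C_{\rm ARHC}-C_{\rm offline}\ge(\xi_{\max}-\pi)C+(\pi+\sigma)(1-m/W)C .
$$

As $W\to\infty$, the right-hand side tends to $(\xi_{\max}+\sigma)C$ and $T/W\to1$. So (2) can hold for all instances and all choices of minimizers only if $(\sigma-\pi)C\le(\xi_{\max}+\sigma)d_{\max}$. For $\pi\le\xi_{\max}$, this is exactly the sufficient condition in Proposition 1.

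## 5. Conclusion and future work

ARHC is the average of $W$ schedules made of joined plans. With bounded nonnegative prices and exact predictions, its $O(nT/W)$ regret follows from this identity, convexity and one estimate per joint. The main inequality of [6] follows as printed, and also on the bounded classes of Corollary 1.

Example 2 relies on an unfavorable choice among tied plans. We leave open the best constant under a consistent tie-breaking rule.
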